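# Minimal norm solution of the convex programming problem via the Fletcher-Reeves iteration with exact line search

Claude

*Autonomous unpublished manuscript*

*Abstract.* We study the Fletcher-Reeves iteration, with exact line search and without restarts, on a quadratically penalized and Tikhonov regularized convex program whose two parameters change at every step. The program is Slater-regular and solvable, and its data have Lipschitz gradients. We synchronize the parameters with the accumulated sum $t_k$ of the squared cosines between the search directions and the gradients. Suppose that the constraints have Lipschitz second derivatives, and that the regularization and penalty parameters are $(1+t_k)^{-a}$ and $(1+t_k)^{b}$, $0<a<b$. Then the iterates converge to the minimal norm solution of every such program if and only if $a<2$. If $t_k$ is replaced by $\ln(k+1)$, so that the parameters are fixed in advance, the same inequality decides whether the minimal norm solution is always a cluster point. Every regularization parameter of the form $(k+1)^{-a}$ fails: on a suitable convex function of five variables with Lipschitz gradient the iterates converge to a different minimum point. If the objective also has a Lipschitz second derivative, sufficiently small powers of $k$ do yield the minimal norm solution as a cluster point.

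*2000 Mathematics Subject Classification:* Primary 90C25; Secondary 65K05; 65J20

*Keywords:* Fletcher-Reeves iteration, exact line search, convex programming, penalty function, Tikhonov regularization, minimal norm solution

## 1. INTRODUCTION

A vanishing Tikhonov term can steer a minimization process to the solution of minimal norm, provided that it does not vanish too quickly. This is well understood for first order processes (e.g. Kovács [11], Cominetti et al. [7]) and for inertial ones (e.g. Attouch and Czarnecki [4], Attouch et al. [2, 3]). Recent results include exterior penalties (Qu et al. [16]) and gradients evaluated ahead of the current point (Li et al. [12]). In these papers the damping and the step sizes are prescribed.

Hajba and Kovács [10] proposed to apply the Fletcher-Reeves (shortly FR) iteration to the penalized and regularized objective of a convex program. They left the rules for its four parameter sequences unspecified and passed to a differential equation with prescribed coefficients, for which they proved convergence. In the method of Fletcher and Reeves [9], however, two of the four sequences cannot be chosen: the step comes from a line search, and the weight of the old direction is a quotient of squared gradient norms. The question is therefore whether the other two can be synchronized with them.

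For a fixed objective, global convergence of the FR iteration is due to Zoutendijk [19], Powell [15] and Al-Baali [1], and non-asymptotic bounds to Das Gupta et al. [8]. Powell [14] observed that the iteration can jam, taking many short steps almost orthogonal to the gradient. Convergence of the function values does not identify a limit point, and with exact line search even the iterates of steepest descent may fail to converge on a smooth convex function (Bolte and Pauwels [6]). We know of no selection theorem for the FR iteration itself.

In this paper we answer the question for solvable Slater-regular programs with Lipschitz gradients, the quadratic penalty and exact line search. The proper time variable is the sum of the squared cosines between directions and gradients. In this time the whole sequence converges in norm to the minimal norm solution, for every pair of penalty and regularization functions allowed in [10] and for much faster ones (Proposition 1). If the constraints have Lipschitz second derivatives, the critical order of the regularization is $t^{-2}$, and the penalty coefficient may grow like any larger power of $t$. The same order is critical for the accelerated inertial systems of [2, 3]. For parameters fixed in advance, and for the weaker aim of obtaining a cluster point, the critical order is $(\ln k)^{-2}$. At these orders the iteration can converge to a wrong solution (Proposition 2). In particular, no power law in $k$ works for all objectives with Lipschitz gradient.

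The positive result rests on a discrete analogue of the virial identity of mechanics, which forces a jammed iteration to travel far. For the negative result we prescribe the iterates and then interpolate a function. This general strategy goes back to Powell [15]; see Liu et al. [13] for a recent use with a trajectory given in polar coordinates.

## 2. MATHEMATICAL PRELIMINARIES

This section fixes the problem and the iteration, and proves the estimates on which Section 3 relies.

### 2.1. CP problem

Let $H$ be a real Hilbert space of dimension at least two. Let $f,g_1,\dots,g_m$ be convex and differentiable on $H$, and let $g_{m+1},\dots,g_s$ be continuous and affine. The convex programming problem (shortly CP problem) is

$$f(x)\to\min_{x\in X},\qquad X=\{x: g_i(x)\le0,\ i\le m;\ \ g_i(x)=0,\ m<i\le s\}. \tag{2.1}$$

The case $s=0$ is allowed. We assume throughout:

- **A1):** some $\bar x\in X$ satisfies $g_i(\bar x)<0$ for all $i\le m$;
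- **A2):** the solution set $X_*$ is not empty;
- **A3):** $\nabla f$ and the $\nabla g_i$ are Lipschitz continuous on $H$.

Let $f_*$ be the optimal value and $x_*$ the element of $X_*$ of minimal norm. With $g^+=\max(g,0)$, put

$$P=\frac12\sum_{i\le m}(g_i^+)^2+\frac12\sum_{i>m}g_i^2,\qquad F_k(x)=f(x)+A_kP(x)+\frac{\lambda_k}{2}\|x\|^2 .$$

Here $A_k>0$ is nondecreasing and $\lambda_k>0$ is nonincreasing. We write

$$\kappa_k=\frac{A_k}{\lambda_k},\qquad \eta_k=\frac{\kappa_{k+1}}{\kappa_k}-1 .$$

Both $A_k$ and $1/\lambda_k$ are $O(\kappa_k)$, and their relative increments are at most $\eta_k$. By A1 and A2 there are Kuhn-Tucker multipliers, so for some $\nu\ge0$

$$f(x)\ge f_*-\nu\sqrt{P(x)}\qquad(x\in H). \tag{2.2}$$

With $\Omega(x)=\frac12(\|x\|^2-\|x_*\|^2)$, we measure progress by

$$W_k(x)=\frac{F_k(x)-F_k(x_*)}{\lambda_k}=\frac{f(x)-f_*}{\lambda_k}+\kappa_kP(x)+\Omega(x).$$

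The first part of the next lemma is a form of the classical regularization theorem (cf. Vasil'ev and Kovács [18]).

**Lemma 1.** *Let $\lambda_k\to0$ and $A_k\lambda_k\to\infty$.*

1. *If $\limsup W_k(y_k)\le0$ along a sequence of indices, then along this sequence $\|y_k-x_*\|\to0$, $f(y_k)-f_*=o(\lambda_k)$ and $P(y_k)=o(1/\kappa_k)$.*
2. *For every $\varepsilon>0$, all sufficiently large $k$ and all $x$,*
$$W_{k+1}(x)\le W_k(x)+4\eta_k\max\{W_k(x),\varepsilon\}.$$

*Proof.* By (2.2),

$$\frac{f-f_*}{\lambda_k}\ge-\frac{\kappa_kP}{2}-\frac{\nu^2}{2A_k\lambda_k},\qquad W_k\ge\frac{\kappa_kP}{2}+\Omega-\frac{\nu^2}{2A_k\lambda_k}. \tag{2.3}$$

If $W_k(y_k)$ is bounded above, then $y_k$ is bounded, $P(y_k)\to0$ and $\limsup f(y_k)\le f_*$. Hence every weak cluster point of $y_k$ belongs to $X_*$, and $\liminf\Omega(y_k)\ge0$. If $\limsup W_k(y_k)\le0$, then (2.3) also gives $\limsup\|y_k\|\le\|x_*\|$. So $y_k\to x_*$ in norm, and the two estimates follow from (2.3) and the definition of $W_k$.

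For the second part, (2.3) gives

$$W_{k+1}-W_k\le\eta_k\Big(\frac{(f-f_*)^+}{\lambda_k}+\kappa_kP\Big)\le\eta_k\Big(2W_k-2\Omega+\frac{\nu^2}{A_k\lambda_k}\Big).$$

For large $k$ we have $-2\Omega\le\max\{W_k,\varepsilon\}$ everywhere. This is trivial where $W_k\ge\|x_*\|^2$, and elsewhere it follows from the lower limit of $\Omega$ just obtained. Finally $\nu^2/(A_k\lambda_k)\le\varepsilon$ for large $k$. $\square$

### 2.2. The FR iteration associated to the CP problem

Put $r_k=\nabla F_k(x_k)$. From any $x_0$ and $d_0=-r_0$ we generate

$$x_{k+1}=\operatorname*{argmin}_{x\in x_k+\mathbb Rd_k}F_{k+1}(x),\qquad d_{k+1}=-r_{k+1}+\frac{\|r_{k+1}\|^2}{\|r_k\|^2}\,d_k. \tag{2.4}$$

This is the scheme (3.1)-(3.2) of [10] with the FR rules. Each step uses one function, both for the line search and for the new gradient. If a gradient happens to vanish, we replace $r_k$ by any vector of norm in $(0,1]$, orthogonal to $d_{k-1}$ when $k\ge1$. Thus (2.4) is always defined.

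Let

$$v_k=\frac{d_k}{\|r_k\|^2},\qquad V_k=\|v_k\|,\qquad \delta_k=\frac{\|r_k\|^2}{\|d_k\|^2},\qquad w_k=W_k(x_k).$$

With $v_{-1}=0$ and $V_{-1}=0$, the classical identities of [19, 15] remain valid:

$$v_k=v_{k-1}-\frac{r_k}{\|r_k\|^2},\qquad \langle r_k,v_{k-1}\rangle=0,\qquad\langle r_k,v_k\rangle=-1, \tag{2.5}$$

$$V_k^2=\sum_{j\le k}\|r_j\|^{-2},\qquad \delta_k=\frac1{\|r_k\|^2V_k^2}=1-\frac{V_{k-1}^2}{V_k^2}. \tag{2.6}$$

So $\delta_k$ is the squared cosine of the angle between $d_k$ and $-r_k$. For $k\ge1$ it is also the squared sine of the angle between $d_{k-1}$ and $d_k$.

**Lemma 2.** *On the segment $[x_{k-1},x_k]$ we have $P=O(1)$, and the norms of $x$, $\nabla f$, $\nabla g_i$ and $\nabla P$ are $O(\kappa_k^{1/2})$. Moreover $\|r_k\|=O(\kappa_k^{3/2})$. For each $\varepsilon>0$,*

$$\|r_k\|^{-1}=O(\kappa_k^{3/2})\quad\text{whenever } w_k\ge\varepsilon. \tag{2.7}$$

*Proof.* Put $U_k=(F_k-f_*)/A_k+1+\nu^2/(2A_0^2)$. By (2.2),

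$$U_k\ge1+\frac P2+\frac{\|x\|^2}{2\kappa_k}\ge\sqrt P,\qquad U_{k+1}-U_k\le\nu\sqrt P\Big(\frac1{A_k}-\frac1{A_{k+1}}\Big).$$

The line search does not increase $U_{k+1}$. By induction and convexity, $U_k\le e^{\nu/A_0}U_0(x_0)$ on $[x_{k-1},x_k]$. This bounds $P$ and $\|x\|$, and A3 bounds the gradients.

If $w_k\ge\varepsilon$, then $x_k$ does not minimize $F_k$, so $r_k$ is the true gradient. Convexity gives $\|r_k\|\,\|x_k-x_*\|\ge\lambda_k\varepsilon$, which proves (2.7). $\square$

We distinguish three degrees of smoothness and attach a quantity $\theta$ to each.

| Case | Assumption besides A1-A3 | $\theta$ |
|---|---|---|
| S0 | none | $\sqrt{\lambda/A}$ |
| S1 | the $g_i$ have Lipschitz second derivatives | $\sqrt\lambda$ |
| S2 | $f$ and the $g_i$ have Lipschitz second derivatives | $1$ |

Case S1 includes unconstrained problems and all problems with linear or quadratic constraints. Let $\theta_k$ be the value of $\theta$ at $(\lambda_k,A_k)$. The next lemma is the main estimate.

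**Lemma 3.** *Suppose that $\lambda_k\to0$, $A_k\lambda_k\to\infty$ and $\kappa_k^{10}=O(V_k)$. There is a constant $c>0$, absolute in case S2, with the following property. Let $\varepsilon>0$, let $k$ be sufficiently large depending on $\varepsilon$, and let $l>k$. If*

$$w_j\ge\varepsilon\quad(k\le j\le l),\qquad \eta_j\kappa_j^2V_j\le1\quad(k\le j<l), \tag{2.8}$$

*then*

$$\ln\frac{w_l}{w_k}\le1+4\ln\frac{\kappa_l}{\kappa_k}-c\sum_{j=k}^{l-1}\theta_j\delta_j. \tag{2.9}$$

*Proof.* The symbols $O$ and $o$ refer to $k\to\infty$. They are uniform in $l$ and may depend on $\varepsilon$. The constants $c_1,c_2,c_3$ do not depend on $\varepsilon$.

By (2.6)-(2.8), $\delta_j$ and $\eta_j$ are $o(1)$ on $[k,l]$. We first treat a *block*, that is, an interval for which $V_l\le2V_k$ and $\kappa_l\le2\kappa_k$. Write $V=V_k$, $\kappa=\kappa_k$ and

$$T=\sum_{j=k+1}^l\delta_j\le\ln4 .$$

*Step 1. The steps are short.* Put $u_j=v_j/V_j$, $x_{j+1}=x_j+h_ju_j$ and $\psi_j(\sigma)=F_{j+1}(x_j+\sigma u_j)$. By Lemma 2 and (2.8),

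$$\|\nabla F_{j+1}(x_j)-r_j\|=O(\eta_j\kappa^{3/2})=o(1/V).$$

Hence $\psi_j'(0)=-(1+o(1))/V_j$. Since $\psi_j''\ge\lambda_{j+1}$ almost everywhere, this and (2.6), (2.7) give

$$0<h_j=O\Big(\frac\kappa V\Big),\qquad\|u_{j+1}-u_j\|=O\Big(\frac{\kappa^{3/2}}V\Big),\qquad l-k=O(\kappa^3V^2). \tag{2.10}$$

The last bound holds because each step increases $V_j^2$ by at least a constant multiple of $\kappa^{-3}$.

*Step 2. The path is long.* By (2.5),

$$\langle v_{j+1},x_{j+1}-x_*\rangle-\langle v_j,x_j-x_*\rangle=h_jV_j-\frac{\langle r_{j+1},x_{j+1}-x_*\rangle}{\|r_{j+1}\|^2}.$$

By convexity and (2.6), the last quotient is at least $\lambda_{j+1}w_{j+1}V_{j+1}^2\delta_{j+1}$. After summation the left side is $O(\kappa^{1/2}V)$. Dividing by $4V^2$, we obtain

$$\sum_{j=k}^{l-1}\frac{h_j}{V_j}\ge\frac14\lambda_lT\min_{k\le j\le l}w_j-O\Big(\frac{\kappa^{1/2}}V\Big). \tag{2.11}$$

*Step 3. Few steps cross a constraint transversally.* Call step $j$ *exceptional* if, for some $i\le m$, the function $g_i$ has a zero on $[x_j,x_{j+1}]$ and $|\langle\nabla g_i(x_j),u_j\rangle|\ge1/\kappa$.

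By (2.10) and Lemma 2, the derivative of $g_i$ along the polygonal path changes by $O(\kappa^2/V)$ per step. Starting from an exceptional step it therefore keeps its sign for at least a constant multiple of $V/\kappa^3$ steps, or until the block ends. On this part of the path $g_i$ has only one zero, and that zero belongs to at most two steps. Consequently the block has $O(\kappa^6V)$ exceptional steps. They contribute $O(\kappa^7/V)$ to the sum in (2.11).

*Step 4. The other steps give a definite decrease.* Consider a step that is not exceptional. Let primes denote derivatives along it, and write $A,\lambda$ for $A_{j+1},\lambda_{j+1}$. Almost everywhere,

$$\psi_j''=\lambda+A\sum_i\mathbf 1_i\,(g_i')^2+\rho,\qquad\rho=f''+A\sum_{i\le m}g_i^+g_i''\ge0,$$

where $\mathbf 1_i=1$ if $i>m$ or $g_i>0$, and $\mathbf 1_i=0$ otherwise.

Along the step, $g_i'$ changes by $O(h_j)=o(1/\kappa)$. If $|g_i'(0)|<1/\kappa$, then $A(g_i')^2=O(A/\kappa^2)=o(\lambda)$. Otherwise $\mathbf 1_i$ is constant along the step and $(g_i')^2=(1+o(1))g_i'(0)^2$. Thus

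$$\psi_j''=(1+o(1))\mu+\rho\qquad\text{with a constant }\mu\ge\lambda .$$

In case S0 the oscillation of $\rho$ is $O(A)$, because $P$ is bounded. In cases S1 and S2 the sum in $\rho$, including the factor $A$, oscillates by $O(A\kappa^{1/2}h_j)=o(\lambda)$. The oscillation of $f''$ is bounded in case S1 and is $O(h_j)=o(\lambda)$ in case S2. Therefore the essential infimum $\mu_-$ and supremum $\mu_+$ of $\psi_j''$ on $[0,h_j]$ satisfy

$$\mu_+/\mu_-\le C/\theta_l^2 .$$

Here $C$ is independent of $\varepsilon$, and $C=2$ in case S2.

Since $\psi_j'(h_j)=0$, the decrease $D_j=\psi_j(0)-\psi_j(h_j)$ is at least $\mu_-h_j^2/2$ and at least $\psi_j'(0)^2/(2\mu_+)$. Taking the geometric mean gives

$$D_j\ge c_1\theta_l\,h_j/V_j. \tag{2.12}$$

For exceptional steps we use only $D_j\ge0$.

*Step 5. Summation.* By Lemma 1,

$$w_{j+1}\le(\kappa_{j+1}/\kappa_j)^4w_j-D_j/\lambda_{j+1}. \tag{2.13}$$

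In particular $w_j\ge w_l/16$ throughout the block. Combining (2.11)-(2.13) with Step 3, we get

$$w_l\le(\kappa_l/\kappa_k)^4w_k-c_2\theta_lTw_l+O(\kappa^8/V).$$

On a block, $\theta_j\le\sqrt2\,\theta_l$ and $\theta_lT$ is bounded. Also $w_k\ge\varepsilon$. Hence

$$\ln\frac{w_l}{w_k}\le4\ln\frac{\kappa_l}{\kappa_k}-c_3\sum_{j=k+1}^l\theta_j\delta_j+O\big(\kappa^{-1}V^{-1/10}\big), \tag{2.14}$$

where we used $\kappa^{10}=O(V)$.

Now divide an arbitrary interval $[k,l]$ into consecutive maximal blocks. On each block except the last, $V_j$ or $\kappa_j$ grows by a factor of at least $3/2$. The errors in (2.14) thus decrease geometrically, and their sum is $o(1)$. Since $\theta_k\delta_k=o(1)$, adding the inequalities (2.14) proves (2.9) with $c=c_3$. In case S2 the constants $c_1,c_2,c_3$ are absolute. $\square$

For the counterexample we need the convex extension theorem of Azagra and Mudarra [5]; for finite sets see also Taylor et al. [17].

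**Lemma 4.** *Let $x_j,p_j\in\mathbb R^n$ and $f_j\in\mathbb R$ be given for $j$ in an arbitrary index set. Suppose that for some $L>0$ and all $j,k$*

$$f_k-f_j-\langle p_j,x_k-x_j\rangle\ge\frac1{2L}\|p_k-p_j\|^2 .$$

*Then there is a convex function $f$ on $\mathbb R^n$ with Lipschitz gradient such that $f(x_j)=f_j$ and $\nabla f(x_j)=p_j$ for all $j$.*

## 3. MINIMIZING PROPERTY OF THE REGULARIZED FR ITERATION ASSOCIATED WITH THE CP PROBLEM

### 3.1. Construction of the parameter sequences

Let $\lambda(t)$ and $A(t)$ be positive, continuously differentiable functions on $[0,\infty)$, with $\lambda$ nonincreasing and $A$ nondecreasing. Put $\kappa(t)=A(t)/\lambda(t)$, and define $\theta(t)$ by the table in Section 2.2. In (2.4) we take

$$\lambda_k=\lambda(t_k),\qquad A_k=A(t_k),$$

where $t_k$ is one of two clocks.

The *intrinsic clock* is

$$t_0=0,\qquad t_{k+1}=t_k+\frac{\|r_k\|^2}{\|d_k\|^2}. \tag{3.1}$$

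It uses only quantities that the iteration has already computed, and it slows down when the iteration jams.

The *logarithmic clock* is

$$t_k=\ln(k+1). \tag{3.2}$$

It describes parameter sequences fixed in advance. For example, a power of $k+1$ corresponds to an exponential function of $t$.

### 3.2. Asymptotic behaviour of the iterates

**Proposition 1.** *There is an absolute constant $a_0>0$ such that the following holds. Assume that*

1. *the CP problem satisfies A1-A3 and belongs to case S0, S1 or S2;*
2. *$\lambda(t)\to0$ and $A(t)\lambda(t)\to\infty$;*
3. *in cases S0 and S1,*
$$\lim_{t\to\infty}\frac{\dot\kappa(t)}{\kappa(t)\theta(t)}=0,$$
*and in case S2, $\limsup_{t\to\infty}\dot\kappa(t)/\kappa(t)\le a_0$.*

*Then for every starting point*

1. *with the intrinsic clock, $t_k\to\infty$ and*
$$\|x_k-x_*\|\to0,\qquad f(x_k)-f_*=o(\lambda_k),\qquad P(x_k)=o(\lambda_k/A_k); \tag{3.3}$$
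2. *with the logarithmic clock, (3.3) holds along a subsequence;*
3. *with the logarithmic clock, (3.3) holds for the whole sequence if, in addition, $t\dot\kappa/\kappa$ is bounded, $t\theta(t)\to\infty$, and $\|r_k\|\ge k^{-N}$ for some positive integer $N$ and all large $k$.*

*Proof.* With the constant $c$ of Lemma 3 and a suitable $a_0$, the third assumption gives

$$\dot\kappa/\kappa\le\min\{c\theta/20,\ 1/25\}\qquad\text{for large }t. \tag{3.4}$$

Fix $\varepsilon>0$, and call an interval of indices on which $w_j\ge\varepsilon$ an *excursion*.

*The intrinsic clock.* If $t_k$ were bounded, then $\|r_k\|$ would be bounded by Lemma 2. Then $V_k\to\infty$, and (2.6) would give $\sum\delta_k=\infty$, a contradiction. So $t_k\to\infty$.

By (2.6) and (3.4),

$$V_k^2\ge V_0^2e^{t_{k+1}-1},\qquad\kappa_k=O(e^{t_k/25}).$$

Thus $\kappa_k^{10}=O(V_k)$. Moreover $\eta_j=O(\delta_j)$, so on excursions (2.6) and (2.7) give

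$$\eta_j\kappa_j^2V_j=O(\kappa_j^5/V_j)\to0 .$$

Lemma 3 therefore applies to every excursion $[k,l]$ with $k$ large. Since $\theta$ is nonincreasing, (3.4) gives $\ln(\kappa_{j+1}/\kappa_j)\le c\theta_j\delta_j/20$. Hence

$$\ln(w_l/w_k)\le1-16\ln(\kappa_l/\kappa_k).$$

As $\kappa_l\to\infty$, no excursion is infinite.

For large $k$ we have $\eta_{k-1}\le1/4$. By Lemma 1, a late maximal excursion therefore starts with $w_k\le2\varepsilon$, and along it $w_l\le2e\varepsilon$. Since $\varepsilon$ is arbitrary, $\limsup w_k\le0$, and Lemma 1 gives (3.3).

*The logarithmic clock.* Now $\eta_k=O(1/k)$ and $\kappa_k=O(k^{1/25})$. By Lemma 2 and (2.6),

$$V_k\ge c'k^{1/2}\kappa_k^{-3/2}\ge c''k^{11/25} \tag{3.5}$$

with positive constants $c',c''$. So again $\kappa_k^{10}=O(V_k)$.

Suppose that $[k,\infty)$ is an excursion. By (2.7), $V_j^2=O(j\kappa_j^3)$, and hence $\eta_j\kappa_j^2V_j\to0$. After increasing $k$, Lemma 3 applies. Also $\delta_j\to0$, so $\delta_j\ge\ln(V_j/V_{j-1})$ for $j\ge k$. By (3.5),

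$$\sum_{j=k}^{l-1}\delta_j\ge\frac25(t_l-t_k)-O(1)\qquad(l>k).$$

Summation by parts with the nonincreasing weights $\theta_j$, together with (3.4), gives

$$c\sum_{j=k}^{l-1}\theta_j\delta_j\ge\frac{2c}5\sum_{j=k}^{l-1}\theta_j(t_{j+1}-t_j)-O(1)\ge8\ln\frac{\kappa_l}{\kappa_k}-O(1).$$

Then (2.9) implies $w_l\to0$, a contradiction. Hence $\liminf w_k\le0$, which proves the second statement.

For the third statement, let $t\dot\kappa/\kappa\le B_0$. Let $l$ belong to a late maximal excursion starting at $k$, so that $w_k\le2\varepsilon$, and put $k'=k^{2N+1}$. By Lemma 1,

$$w_j\le(\kappa_j/\kappa_k)^4w_k\le2(2N+1)^{4B_0}\varepsilon\qquad(k\le j\le\min\{l,k'\}).$$

Suppose that $l>k'$. Since $V_k^2=O(k')$, we have $V_j^2=O(j\kappa_j^3)$ for $k'-1\le j\le l$, uniformly in $k$. Hence Lemma 3 applies on $[k',l]$. With (3.5) we also get $\ln V_j=t_j/2+O(\ln t_j)$ for these $j$. Summation by parts yields

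$$\sum_{j=k'}^{l-1}\frac{\delta_j}{t_j}\ge\sum_{j=k'}^{l-1}\frac{\ln V_j-\ln V_{j-1}}{t_j}=\frac12\ln\frac{t_l}{t_{k'}}+o(1)\qquad(k\to\infty).$$

For large $j$ we have $c\theta_j\ge8B_0/t_j$, and $\ln(\kappa_l/\kappa_{k'})\le B_0\ln(t_l/t_{k'})$. So (2.9) gives $w_l\le e^2w_{k'}$. Thus $\limsup w_k$ is at most a fixed multiple of $\varepsilon$, and Lemma 1 completes the proof. $\square$

The proof uses the Lipschitz conditions only along the path of the iterates, and the bound on $P$ in Lemma 2 does not use them at all. If $H=\mathbb R^n$ and $X$ is bounded, the sublevel sets of $P$ are bounded. In that case local Lipschitz conditions suffice.

### 3.3. Iterates converging to another solution

**Proposition 2.** *Assume that*

1. *$\lambda(t)\to0$ and $\dot\lambda(t)=O(t^{-3})$;*
2. *the clock is either (3.1) or (3.2).*

*Then there are a convex function $f$ on $\mathbb R^5$ with Lipschitz gradient and a starting point such that, for the unconstrained problem,*

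1. *the minimal norm solution is $x_*=0$;*
2. *no gradient $r_k$ vanishes, and all steps of (2.4) are positive;*
3. *the iterates converge to the minimum point $(0,0,0,0,1)$.*

The first four coordinates of the iterates will follow a polygonal spiral that does not depend on $\lambda$. Its radius decreases very slowly. To keep successive turns apart, the plane of the spiral rotates in $\mathbb R^4$.

**Lemma 5.** *In $\mathbb R^4$ there are points $z_k$, nonzero vectors $r_k,v_k$ and affine functions $l_k$ with gradients $r_k$, for $k\ge0$, with the following properties.*

1. *The identities (2.5) hold with $v_{-1}=0$, and $z_{k+1}-z_k$ is a positive multiple of $v_k$.*
2. *The norms $\|z_k\|$ decrease strictly, and*
$$\|z_k\|\sim(\ln k)^{-1/2},\qquad\|z_k\|-\|z_{k+1}\|\sim\frac{\|z_k\|^3}{2k},\qquad\|r_k\|\sim\|z_k\|^3,\qquad\frac1{\|r_k\|^2\|v_k\|^2}\sim\frac1k .$$
3. *For some $c_0>0$ and all $j,k$, the numbers $E_{kj}=l_k(z_k)-l_j(z_k)$ satisfy*
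$$E_{kj}\ge c_0\Big(\|r_j-r_k\|^2+(\|z_j\|+\|z_k\|)^4\|z_j-z_k\|^2\Big), \tag{3.6}$$
*and*
$$\min\{l_k(z_k),-l_k(0)\}\ge c_0\|z_k\|^4. \tag{3.7}$$

*Proof.* We first construct the terms with $k\ge K$, where $K$ is large, and then extend the sequence backwards.

*Step 1. The spiral.* Identify $\mathbb R^4$ with $\mathbb C^2$, with the real scalar product. Let $\chi(\sigma)$ solve $\chi'=\chi^3e^{-\chi}$, $\chi(0)=3$, and put

$$\phi=\sqrt{\chi'},\qquad\omega=\int_0^\sigma\phi,\qquad R=\chi^{-1/2},\qquad\zeta=\frac{R^2}2 .$$

Then $R$ and $\phi$ decrease, and

$$\chi\sim\ln\sigma,\qquad\phi^2\sim\frac1\sigma,\qquad\phi'=O(\phi^3),\qquad\phi''=O(\phi^5),\qquad R'=-\zeta\phi^2R .$$

Define

$$\mathbf a=e^{\mathrm i\omega}\big(\cos\tfrac\chi4,\sin\tfrac\chi4\big),\qquad\mathbf b=e^{\mathrm i\omega}\big(-\sin\tfrac\chi4,\cos\tfrac\chi4\big),\qquad z(\sigma)=R\,\mathbf a,\qquad z_k=z(k).$$

The vectors $\mathbf a,\mathrm i\mathbf a,\mathbf b,\mathrm i\mathbf b$ are orthonormal. Below, functions without an argument are evaluated at $k$. For $|\tau|\le1$,

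$$z(k+\tau)=R(1-\zeta\phi^2\tau)\,e^{\mathrm i(\phi\tau+\phi'\tau^2/2)}\big(\mathbf a+\tfrac14\phi^2\tau\,\mathbf b\big)+O(R\phi^4).$$

Let $u_k$ be the unit vector along $z_{k+1}-z_k$. The expansion shows that both edges at $z_k$ have length $R\phi(1+O(\phi^2))$, and that

$$u_{k-1}=\mathrm i\mathbf a+\phi\big((\tfrac12-\zeta)\mathbf a+\tfrac14\mathbf b\big)+O(\phi^2),$$

$$z_{k+1}-2z_k+z_{k-1}=-R\phi^2\big(\mathbf n+O(\phi)\,u_{k-1}+O(\phi^2)\big).$$

Here the coefficient of $u_{k-1}$ is real, and

$$\mathbf n=\mathbf a-\phi\big((\tfrac12-\zeta)\,\mathrm i\mathbf a+\tfrac12\,\mathrm i\mathbf b\big).$$

Since $\langle\mathbf n,u_{k-1}\rangle=O(\phi^2)$, the component of $u_k$ orthogonal to $u_{k-1}$ is $-\phi(\mathbf n+O(\phi^2))$.

For large $k$, define $V_k>0$ up to a common factor by $V_k=V_{k-1}/\langle u_k,u_{k-1}\rangle$. Then

$$\ln V_k-\ln V_{k-1}=\tfrac12\big(\chi(k)-\chi(k-1)\big)+O(k^{-2}).$$

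We can therefore choose the factor so that

$$V_k=e^{\chi/2}(1+O(\phi^2))=\frac{1+O(\phi^2)}{R^3\phi}.$$

Put

$$v_k=V_ku_k,\qquad r_k=-\frac{v_k-v_{k-1}}{\|v_k-v_{k-1}\|^2}.$$

Then (2.5) holds and $r_k=R^3(\mathbf n+O(\phi^2))$. The asymptotic relations of the lemma follow.

Let $\Phi(z)=\|z\|^4/4$. Define $y_k$ by $\nabla\Phi(y_k)=r_k$, and let $l_k$ be the tangent plane of $\Phi$ at $y_k$. We have

$$z_k-y_k=R\phi\big((\tfrac12-\zeta)\,\mathrm i\mathbf a+\tfrac12\,\mathrm i\mathbf b+O(\phi)\big). \tag{3.8}$$

In particular $l_k(z_k)\sim R^4/4$ and $l_k(0)\sim-3R^4/4$. This gives (3.7) for large $k$.

*Step 2. The inequalities (3.6) for $j,k\ge K$.* The excess of $\Phi(z)$ over the tangent plane at $y$ is

$$B(z,y)=\tfrac12\|y\|^2\|z-y\|^2+\tfrac14\big(\|z\|^2-\|y\|^2\big)^2 .$$

It lies between two positive multiples of $(\|z\|+\|y\|)^2\|z-y\|^2$, and

$$E_{kj}=B(z_k,y_j)-B(z_k,y_k).$$

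Let $\bar R$ and $h$ be the values of $R$ and $R\phi$ at $\min\{j,k\}$. By (3.8), both $\|z_j-y_j\|$ and $\|z_k-y_k\|$ are at most $h$. Fix a sufficiently large absolute constant $C_1$. If $\|z_j-z_k\|\ge C_1h$, then $E_{kj}$ is at least a constant multiple of $\bar R^2\|z_j-z_k\|^2$. Also $\|r_j-r_k\|=O(\bar R^2\|z_j-z_k\|)$. This proves (3.6) for such pairs.

Now let $\|z_j-z_k\|<C_1h$. Comparing the norms gives $\chi(j)-\chi(k)=o(1)$, so $h\sim R\phi$. The projection of $z_j$ on $\mathbb C\mathbf b$ has norm $R(j)\,|\sin((\chi(j)-\chi(k))/4)|$. Hence $\chi(j)-\chi(k)=O(\phi)$.

Between $k$ and $j$ the function $\phi$ therefore varies only by a factor $1+O(\phi)$, and $\omega(j)-\omega(k)=O(1)$. Comparing the projections on $\mathbb C\mathbf a$, we get

$$\omega(j)-\omega(k)=2\pi q+\xi\phi,\qquad\chi(j)-\chi(k)=2\pi q\phi+O(\phi^2),$$

with $q\in\mathbb Z$, and with $q$ and $\xi$ bounded. If $q=0$, then $\xi=j-k+O(\phi)$. It follows that

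$$z(j)-z_k=R\phi\big(\xi\,\mathrm i\mathbf a+2\pi q(\tfrac14\mathbf b-\zeta\mathbf a)+O(\phi)\big). \tag{3.9}$$

The derivation of (3.9) is also valid for non-integer $j$.

The frames at $j$ and $k$ differ by $O(\phi)$. Substituting (3.8) and (3.9) into $B$ gives

$$E_{kj}=\tfrac12R^4\phi^2\Big(\xi(\xi-1+2\zeta)+4\pi^2q^2\big(\tfrac1{16}+3\zeta^2\big)+O(\phi)\Big).$$

For $j\ne k$ there are three possibilities.

- If $q\ne0$, the bracket is at least $(\pi^2-1)/4-o(1)$.
- If $q=0$ and $j\ne k+1$, it is at least $2-o(1)$.
- If $q=0$ and $j=k+1$, it equals $2\zeta+O(\phi)\sim R^2$.

Thus $E_{kj}\ge R^6\phi^2/4$ when $K$ is large. The bracket on the right side of (3.6) is $O(R^6\phi^2)$, so (3.6) holds in this case too.

*Step 3. The point preceding $z_K$.* Here $R$ and $\phi$ are evaluated at $K$. Keep $v_{K-1}$, but redefine $z_{K-1}$ as the unique point $z_K-\sigma u_{K-1}$ at which $\langle\nabla\Phi,v_{K-1}\rangle=-1$. Since $\langle z_K,u_{K-1}\rangle\sim R\phi/2$ and $1/V_{K-1}\sim R^3\phi$, we have $\sigma\sim\frac32R\phi$. Hence

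$$z_{K-1}=z(K-\tfrac32)+o(R\phi),\qquad\|z_{K-1}\|^2=R^2\big(1+(\tfrac34+o(1))\phi^2\big)>\|z_K\|^2 .$$

Put $r_{K-1}=\nabla\Phi(z_{K-1})$, let $l_{K-1}$ be the tangent plane of $\Phi$ at $z_{K-1}$, and set

$$v_{K-2}=v_{K-1}+r_{K-1}/\|r_{K-1}\|^2 .$$

Then $v_{K-2}$ is nonzero and orthogonal to $z_{K-1}$.

Since $\pi/2>3/2$, the alternative in Step 2 and (3.9) give, for all $k\ge K$,

$$\|z_k-z_{K-1}\|\ge(\tfrac32-o(1))R\phi .$$

On the other hand, (3.8) gives $\|z_k-y_k\|\le(2^{-1/2}+o(1))R\phi$ and $B(z_k,y_k)\le(\frac14+o(1))R^4\phi^2$. Consequently both

$$E_{k,K-1}=B(z_k,z_{K-1})-B(z_k,y_k)\qquad\text{and}\qquad E_{K-1,k}=B(z_{K-1},y_k)$$

have positive lower bounds independent of $k\ge K$. We now fix $K$.

*Step 4. The beginning of the sequence.* Let $\varrho=\|z_{K-1}\|$. Take $\Gamma>\sup_{k\ge K-1}\|r_k\|$ so large that

$$\varrho^4/4-\Gamma(\varrho-\|z_K\|)\le-1 .$$

Choose finitely many numbers

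$$\Gamma<\gamma_{K-2}<\gamma_{K-3}<\dots<\gamma_J,\qquad\sum_{j=J}^{K-2}\gamma_j^{-2}=\|v_{K-2}\|^2 .$$

The index $J$ may be negative.

For $j=K-2,\dots,J+1$ we proceed backwards. We have $z_{j+1}\perp v_j$ and $\gamma_j\|v_j\|>1$. So there is $\sigma>0$ such that

$$z_j=z_{j+1}-\sigma v_j,\qquad r_j=\gamma_jz_j/\|z_j\|$$

satisfy $\langle r_j,v_j\rangle=-1$. Put $v_{j-1}=v_j+r_j/\gamma_j^2$. Then

$$v_{j-1}\perp z_j,\qquad\|v_{j-1}\|^2=\|v_j\|^2-\gamma_j^{-2},\qquad\|z_j\|>\|z_{j+1}\| .$$

Let $\tilde\Phi$ be a strictly convex radial function that equals $\Phi$ for $\|z\|\le\varrho$, has radial derivative at least $\Gamma$ for $\|z\|>\varrho$, and has radial derivative $\gamma_j$ at radius $\|z_j\|$. Such a function exists because the radii and the $\gamma_j$ are ordered in the same way. For $J<j\le K-2$, let $l_j$ be its tangent plane at $z_j$.

For distinct $j,k\in\{J+1,\dots,K-1\}$, strict convexity gives $E_{kj}>0$. For $J<j\le K-2$ and $k\ge K$, the choice of $\Gamma$ gives

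$$l_j(z_k)\le-1,\qquad E_{jk}\ge(\Gamma-\|r_k\|)(\|z_j\|-\varrho).$$

The second inequality holds because $l_k\le\tilde\Phi$ on the sphere of radius $\varrho$.

Finally, $\|v_J\|=1/\gamma_J$. Put $r_J=-v_J/\|v_J\|^2$, so that $v_{J-1}=0$. Choose an affine function $l_J$ with gradient $r_J$ that is at most $-1$ at the origin and at all $z_k$ with $k>J$. Since $\|r_J\|>\sup_{j>J}\|r_j\|$, we can take $z_J=z_{J+1}-\sigma v_J$ with $\sigma>0$ so large that

$$l_J(z_J)\ge1+\max\Big\{0,\ \sup_{j>J}l_j(z_J)\Big\}.$$

Thus the numbers $E_{kj}$ with $j\ne k$ and $\min\{j,k\}<K$ have a common positive lower bound. Also $l_k(0)<0<l_k(z_k)$ for $k<K$. All points and gradients are bounded, so (3.6) and (3.7) hold for all indices after decreasing $c_0$. Shifting the indices by $J$ completes the proof. $\square$

*Proof of Proposition 2.* Take the sequences of Lemma 5. For the intrinsic clock, define $t_k$ by (3.1) with the increments $(\|r_k\|\,\|v_k\|)^{-2}$. For either clock, $t_k\sim\ln k$ and $t_{k+1}-t_k\sim1/k$. Therefore

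$$0\le\lambda_k-\lambda_{k+1}=O\big(k^{-1}(\ln k)^{-3}\big).$$

Let $\Lambda$ be the function on $[0,\|z_0\|]$ with $\Lambda(0)=0$ and $\Lambda(\|z_k\|)=\lambda_k$ that is linear between consecutive radii. By the second part of Lemma 5,

$$0\le\Lambda'(\varrho)\le C\varrho^3\quad\text{almost everywhere},\qquad\Lambda(\varrho)\le C\varrho^4 .$$

Put

$$\Psi(z)=\int_0^{\|z\|}\varrho\,\Lambda(\varrho)\,d\varrho .$$

Then $\nabla\Psi(z_k)=\lambda_kz_k$, and $\nabla\Psi$ has Lipschitz constant $O(\varrho^4)$ on the ball of radius $\varrho$.

For a large constant $M$, prescribe in $\mathbb R^4\times\mathbb R$

$$x_k=(z_k,1),\qquad f_k=Ml_k(z_k)-\Psi(z_k),\qquad p_k=(Mr_k-\lambda_kz_k,\ -\lambda_k).$$

Prescribe also the value $0$ and the gradient $0$ at the origin.

By (3.6), for large $M$,

$$f_k-f_j-\langle p_j,x_k-x_j\rangle\ge ME_{kj}-C(\|z_j\|+\|z_k\|)^4\|z_j-z_k\|^2\ge\tfrac M2E_{kj}.$$

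The bounds on $\Lambda$ give

$$\|p_k-p_j\|\le M\|r_k-r_j\|+C(\|z_j\|+\|z_k\|)^3\|z_j-z_k\| ,$$

so $\|p_k-p_j\|^2\le C_ME_{kj}$ with a constant $C_M$ depending on $M$.

For the pairs that contain the origin, the left sides in Lemma 4 are $f_k$ and

$$\langle p_k,x_k\rangle-f_k=-Ml_k(0)+\Psi(z_k)-\lambda_k\big(1+\|z_k\|^2\big).$$

By (3.7) both are at least $\|z_k\|^4$ when $M$ is large, whereas $\|p_k\|^2=O(\|z_k\|^6)$. Lemma 4 now provides a convex function $f$ with Lipschitz gradient that interpolates all these data.

Since $\nabla f(0)=0$, the origin is the minimal norm solution, and $f_*=0$. Moreover,

$$\nabla F_k(x_k)=p_k+\lambda_kx_k=(Mr_k,0).$$

By (2.5), the FR directions formed from these gradients are $d_k=(M\|r_k\|^2v_k,0)$. The increments of the intrinsic clock are therefore the ones used above.

The vector $x_{k+1}-x_k$ is a positive multiple of $d_k$, and $\nabla F_{k+1}(x_{k+1})\perp d_k$. By strong convexity, $x_{k+1}$ is the unique result of the line search. Hence $x_k$ is the sequence generated by (2.4). It converges to $(0,0,0,0,1)$, where $f=\lim f_k=0$. $\square$

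### 3.4. Admissible parameter functions of the regularized FR iteration

The conditions of [10, Proposition 1], taken with the quadratic penalty, imply $\dot\kappa/\kappa=o(1/\kappa)$. In case S0 we need only $\dot\kappa/\kappa=o(\kappa^{-1/2})$. Thus, under A1-A3, every pair $\lambda(t),A(t)$ admitted there for the differential equation also works for the FR iteration with the intrinsic clock. We look at two families more closely.

*Case 1.* Let

$$\lambda(t)=\lambda_0(1+t)^{-a},\qquad A(t)=A_0(1+t)^b,\qquad0<a<b .$$

The conditions of [10] require $a+b\le1/2$. Proposition 1 applies in case S0 when $a+b<2$. In case S1 it applies when $a<2$, with no upper bound on $b$.

If $a\ge2$, Proposition 2 applies for every $\lambda_0>0$, and its example belongs to case S1. Hence, on the class S1, the following statements are equivalent:

- $a<2$;
- with the intrinsic clock, the iterates always converge to $x_*$;
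- with the logarithmic clock, $x_*$ is always a cluster point of the iterates.

The boundary is sharp on a finer scale as well. With $b>2$, a function $\lambda$ equal to $t^{-2}\ln t$ for large $t$ is admissible in case S1, whereas no constant multiple of $t^{-2}$ is.

*Case 2.* Let

$$\lambda(t)=\lambda_0e^{-at},\qquad A(t)=A_0e^{bt},\qquad0<a<b .$$

With the logarithmic clock these are the power laws $\lambda_k=\lambda_0(k+1)^{-a}$ and $A_k=A_0(k+1)^b$. By Proposition 2, none of them is admissible for all objectives with Lipschitz gradient. In case S2, however, Proposition 1 applies whenever $a+b\le a_0$. So a Lipschitz second derivative changes the admissible order of a prescribed regularization from a power of $\ln k$ to a power of $k$, when the aim is to have $x_*$ as a cluster point.

We do not claim that the conditions for cases S0 and S2 are sharp, and we have not bounded the number of iterations in which the intrinsic clock reaches a given time. For the logarithmic clock, it remains open whether the lower bound on $\|r_k\|$ in the third statement of Proposition 1 can be dropped.
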